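# Exponentially Fast Estimation and Linear Regret for Myopic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who provides incentives to a myopic agent can estimate the agent's initial condition from noisy data and then optimize as if the estimate were exact. Mintz et al. (2017) state that, for piecewise affine dynamics, a sufficient excitation condition makes this approach asymptotically optimal. We show that their assumptions do not guarantee that any asymptotically optimal policy exists. We construct an agent with five motivational states, discontinuous piecewise affine dynamics, and small Laplace measurement noise. Under every policy, sufficient excitation holds at every initial condition, and maximum likelihood converges exponentially fast at almost every one. Yet every policy has linear regret at almost every initial condition. A variant with continuous dynamics has sufficient excitation and linear regret on a lower-dimensional family of initial conditions. Both agents are passive, meaning that incentives change their decisions but neither their states nor the information in the measurements. For passive agents we prove a converse: if the dynamics, measurements and loss are continuous, and sufficient excitation holds at every initial condition, then a posterior mean policy has sublinear Bayesian regret.

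## 1. Introduction

The behavioral analytics framework of Mintz, Aswani, Kaminsky, Flowers and Fukuoka (2017) personalizes incentives, such as exercise goals in a weight loss program. An agent's states follow known deterministic dynamics, so the only unknown is the initial condition. The coordinator estimates it from noisy measurements, propagates the estimate to the present, and chooses the incentives that are best for the result. Under a sufficient excitation condition, which says that the likelihood eventually rejects every false initial condition, their Theorems 1 and 2 state that these incentives are asymptotically optimal.

The argument treats the map from the initial condition to the current loss as a fixed function. That map changes with time and can become arbitrarily sensitive. One might hope to close this gap with more excitation, a faster estimator, or a more cautious policy. We show that none of these is enough for this model class, and we identify a condition that is enough for passive agents.

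### 1.1. Literature Review

The approach of Mintz et al. has since been carried to a model of financial incentives by Li et al. (2023). Our results concern the general model of the 2017 paper, whose arXiv numbering we use.

It is well known that chaotic systems are hard to predict. However, the standard examples also hide their initial conditions, so they do not settle our question. Lalley (1999) and Lalley and Nobel (2006) show that the state of a hyperbolic system cannot be recovered under unbounded noise such as Gaussian noise. Paulin et al. (2016) prove related results for the geometric Lorenz model. Reddy and Apte (2019) recover the initial condition under separation assumptions, with a signal-to-noise ratio that grows without bound. Our noise is unbounded and has a fixed scale.

Our construction is an error-correcting code. Chen and Wornell (1998) and Li and Xie (2013) use orbits of piecewise linear maps as analog codes, and Hen and Merhav (2004) prove limits on such schemes. A real number can be transmitted with exponentially small error by using feedback (Schalkwijk and Kailath 1966), or by random encoders with growing memory (Sahai 2001, Como et al. 2010). Here the encoder must be a single autonomous piecewise affine map on a bounded box. It has no feedback, no external clock and no initialized memory, because its whole state is unknown and must be recovered. We know of no earlier map with this property. We borrow the storage of counters in real coordinates from Moore (1990) and Koiran et al. (1994), and the undoing of a computation from Bennett (1973).

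Our regret bound adapts the volume argument of Rissanen (1984). Our converse uses the symmetry between forward and backward estimation errors, which Guo et al. (2005) derive for Gaussian channels from the formula of Duncan (1970). A topological relative is the theorem of Blanchard et al. (2002) that positive entropy forces asymptotic pairs of orbits.

### 1.2. Contributions

First, we construct a five-dimensional discontinuous piecewise affine map whose distinct orbits, apart from some fixed points on the boundary, stay a fixed distance apart on average. Under small Laplace noise, this gives sufficient excitation at every initial condition and exponentially fast estimation at almost every one (Theorem 1). No faster order of convergence is possible.

Second, we show that every policy has linear regret for this agent at almost every initial condition (Theorem 2). This holds although the whole state is measured, with noise, in every period. With continuous dynamics in dimension eight, we obtain excitation and linear regret on a five-parameter family of initial conditions (Theorem 3).

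Third, we show that for passive agents, continuity and excitation at every initial condition together give sublinear Bayesian regret (Theorem 4). Theorem 2 shows that continuity of the dynamics cannot be dropped. Theorem 3 shows that excitation at the true initial condition alone is not enough.

### 1.3. Outline

Section 2 describes the model and our agent. Section 3 studies estimation, and Section 4 proves the lower bounds on regret. Section 5 proves the converse.

## 2. Modeling a Single Myopic Agent

### 2.1. Behavioral Model

An agent has a system state $x_t\in\mathcal X$ and a motivational state $\theta_t\in\Theta$. Given an incentive $\pi_t\in\Pi$, the agent chooses the $u_t\in\mathcal U$ that maximizes $f(h(x_t,u),u,\theta_t,\pi_t)$. The states then become
$$x_{t+1}=h(x_t,u_t),\qquad \theta_{t+1}=g(x_t,u_t,\theta_t,\pi_t).$$
We write $z_t=(x_t,\theta_t)$ and $\mathcal Z=\mathcal X\times\Theta$. In every period the coordinator measures $(Dx_t,Cu_t)+\xi_t$, where $C,D$ are known matrices. As in the experiments of Mintz et al., the noise coordinates are independent with Laplace density $e^{-|\xi|/\sigma}/(2\sigma)$.

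We call Assumptions 1–6 and 8 of Mintz et al. the *structural assumptions*. They require the following.

- The sets $\mathcal X,\mathcal U,\Theta$ are polytopes, and $\Pi$ is bounded and mixed integer linear representable.
- The utility is a concave quadratic in $(x,u)$, plus a bilinear term in $(\theta,\pi)$ and $(x,u)$, plus a concave piecewise affine term. It is strictly concave in $u$.
- The map $h$ is affine, $g$ is piecewise affine, and both are surjective.
- The loss, the log density of the noise, and the log density of a positive prior are mixed integer linear representable.
- Under some incentives, finitely many noiseless measurements determine $z_0$.

Mintz et al. write the pieces of $g$ as closed polytopes, but their weight loss model has a jump, and jumps require a convention on boundaries. We allow finitely many pieces defined by strict and weak linear inequalities. Theorem 3 needs no such convention.

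Their remaining assumption, Assumption 7, concerns the likelihood. Let $\Lambda_T(z')$ be the log-likelihood of the initial condition $z'$ minus that of the true initial condition $z$, using periods $0,\dots,T-1$.

**Definition 1.** *Sufficient excitation holds at $z$* if, almost surely, $\Lambda_T(z')\to-\infty$ simultaneously for all $z'\ne z$.

In period $t$, a *policy* chooses a plan $\bar\pi_t\in\Pi^n$ for the next $n$ periods and applies its first element. It may use the earlier measurements and independent randomization. Let $L(z,\bar\pi)$ be the coordinator's loss when the plan $\bar\pi$ is followed from state $z$. The *regret* is
$$R_T=\sum_{t<T}\Big(L(z_t,\bar\pi_t)-\inf_{\bar\pi}L(z_t,\bar\pi)\Big).$$

**Definition 2.** An agent is *passive* if $z_{t+1}=F(z_t)$ for all incentives, and the noiseless measurement is $Y(z_t)$ plus a known function of $\pi_t$.

For a passive agent the data are equivalent to $o_t=Y(z_t)+\xi_t$. Hence $\Lambda_T$ and sufficient excitation do not depend on the policy.

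Every piecewise affine map $G$ from a box $\Theta\subset\mathbb R^d$ to itself defines a passive agent, which we call the *tracking model* of $G$. Let $M$ be the longest side of $\Theta$, and take
$$\mathcal X=\{0\},\quad \Pi=\Theta,\quad \mathcal U=[-2M,2M]^d,\quad C=I,\quad f=-u^\top u+2(\theta-\pi)^\top u .$$
Let $n=1$, let the loss be $\|u\|_1$, and let the prior be uniform. The agent chooses $u_t=\theta_t-\pi_t$.

To make $g$ surjective, let it move each coordinate of $G(\theta)$ toward that of $\theta$, as far as possible up to the distance $\max\{0,u^{(1)}-M\}$, where $u^{(1)}$ is the first coordinate of $u$. Then $g=\theta$ when $u^{(1)}=2M$, while $g=G(\theta)$ at the agent's actual decision. This $g$ is piecewise affine, and it is continuous if $G$ is. The structural assumptions therefore hold, and
$$\theta_{t+1}=G(\theta_t),\qquad o_t=\theta_t+\xi_t,\qquad R_T=\sum_{t<T}\|\theta_t-\pi_t\|_1. \tag{1}$$
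The unique optimal incentive in period $t$ is $\theta_t$.

### 2.2. Motivational Dynamics

Our map repeatedly adds an affine function of its data to a register, magnifies the result to expose its digits, and undoes both steps. The depth of magnification doubles at regular stages of the process.

Let $P=512$ and $\Theta=[0,3P]\times[0,1]^4$, and write $\theta=(w,r,s,a,b)$. Call $\theta$ *regular* if $w<3P$, $r,s>0$ and $a,b<1$. Nonregular states are fixed by $G$.

For a regular state, define the *mode* $q=\lfloor w\rfloor$ and let $\zeta=w-q$. Write $q=3p+j$ with $j\in\{0,1,2\}$. Let $\kappa=2$ if $q=3P-1$, and $\kappa=1$ otherwise. The first three coordinates are updated by
$$(w,r,s)\mapsto\begin{cases}(w,\ 2r,\ s/(2\kappa)) & \text{if } r\le 1/2 \quad(\text{a move}),\\ ((w+1)\bmod 3P,\ s/\kappa,\ r) & \text{if } r>1/2\quad(\text{a switch}).\end{cases}$$

Let $A(a,b)=(65a-b,\ a)$ modulo 1, which is a bijection of the torus. For coefficients $\alpha\in[0,1]^{4P}$ to be chosen later, let
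$$\lambda_p(\zeta,r,b)=\alpha_{p,0}+\alpha_{p,1}\zeta+\alpha_{p,2}r+\alpha_{p,3}b\quad(0\le p<P),\qquad\lambda_P=\lambda_0 .$$
The new value of $(a,b)$, reduced modulo 1, is given by the following table.

| $j$ | Move | Switch |
|---|---|---|
| 0 | $A(a,b)$ | $(a,b)$ |
| 1 | $A^{-1}(a,b)$ | $(b,\ a-\lambda_p(\zeta,r,b))$ |
| 2 | $(a,b)$ | $(a+\lambda_{p+1}(\zeta,r,b),\ b)$ |

This map $G$ has finitely many affine pieces, each with an invertible linear part. It maps regular states to regular states.

For a regular state, write $r=\mu2^{-i}$ and $s=\mu'2^{-i'}$ with integers $i,i'\ge0$ and *mantissas* $\mu,\mu'\in(1/2,1]$. We use the following terms.

- The *clock* of the state is $(q,i,i')$.
- A *sweep* is a maximal run of periods with the same mode.
- A *cycle* consists of $3P$ consecutive sweeps, starting at a period $\tau\ge1$ at which the mode changes from $3P-1$ to $0$.
- The *key* of that cycle is $v=(\zeta,\mu_0,\mu_1,b_0,b_1)\in[0,1]^5$. It is read from the state in period $\tau-1$, where $r=\mu_0$, the mantissa of $s$ is $\mu_1$, and $(a,b)=(b_1,b_0)$.

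Let $N_{-1}=0$, $N_0=1$ and $N_{k+1}=65N_k-N_{k-1}$, so that $64N_k\le N_{k+1}\le65N_k$ for $k\ge0$. With $e=p\bmod 2$, define
$$c_{p,k}(v)=N_k\big(b_{1-e}+\lambda_p(\zeta,\mu_e,b_e)\big)-N_{k-1}b_e .$$

**Lemma 1.** *The following hold on regular states.*

*(a) The clock evolves by an injective map of its own, and $G$ is injective.*

*(b) All sweeps of a cycle have the same length $\ell$, the cycle starts with clock $(0,\ell-1,0)$, and the sweeps of the next cycle have length $2\ell$. In every regular orbit, the sweep containing period $t$ is longer than $t/(6P)$.*

*(c) All cycles of the orbit of $\theta$ have the same key $v=v(\theta)$. In a cycle with start $\tau$ and sweep length $\ell$,*
$$a_{\tau+3p\ell+k}\equiv c_{p,k}(v)\pmod 1\qquad(0\le p<P,\ 0\le k<\ell).$$

*Proof:* (a) A move occurs when $i\ge1$, and it sends the clock to $(q,i-1,i'+\kappa)$. A switch occurs when $i=0$, and it sends the clock to $((q+1)\bmod 3P,\ i'+\kappa-1,\ 0)$. The last entry of the new clock shows which occurred, so the old clock can be recovered. This identifies the rule that was applied, and each rule is injective.

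(b) A sweep that starts at $(q,i,i')$ has length $i+1$. The next sweep starts with last clock entry $0$ and has length $\kappa(i+1)+i'$. This proves the first sentence. It also shows that sweep lengths never decrease and at least double every $3P$ sweeps. So the total length of all sweeps up to and including a given one is at most $6P$ times its length.

(c) Suppose that just before the switch into mode $3p$ we have $r=\mu_e$, the mantissa of $s$ is $\mu_{1-e}$, and $(a,b)=(b_{1-e},b_e)$. For $p=0$ this is the definition of the key. The switch adds $\lambda_p(\zeta,\mu_e,b_e)$ to $a$. The first coordinate of $A^k(a,b)$ is $N_ka-N_{k-1}b$ modulo 1, which gives the formula.

The $\ell-1$ moves of mode $3p+1$ undo the $\ell-1$ applications of $A$. Moves preserve mantissas and switches exchange them, so $r=\mu_e$ again at the end of mode $3p+1$. The switch there removes the added term and leaves $(a,b)=(b_e,b_{1-e})$. At the end of mode $3p+2$ we have $r=\mu_{1-e}$, and $s$ has mantissa $\mu_e$. This is the supposition for $p+1$. Since $P$ is even and $\zeta$ never changes, the next cycle has the same key. ∎

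## 3. Estimating the Initial Condition

In this section we show that a false initial condition cannot imitate the true one, even by running a different clock. We then translate this into a bound on the likelihood.

### 3.1. Separation of Trajectories

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. In the next lemma, the integers $d_p$ represent timing offsets between two orbits.

**Lemma 2.** *For almost every $\alpha$ there is an $m_0$ with the following property. Let $m\ge m_0$, let $v,v'\in[0,1]^5$, and let $d_0,\dots,d_{P-1}$ be integers in $[-m,m]$. Suppose that either*

*(i) at most one $d_p$ is zero, or*

*(ii) all $d_p$ are zero and $\|v-v'\|_\infty\ge2^{-m}$.*

*Then*
$$\sum_{p<P}\ \sum_{k=m+1}^{2m}\big\langle c_{p,k}(v)-c_{p,k+d_p}(v')\big\rangle\ \ge\ \frac m{256}.$$

*Proof:* We begin with an elementary bound. Let $X$ be uniform on $[0,1]$. Let $\nu_1,\dots,\nu_m$ be reals with $|\nu_1|\ge2$ and $|\nu_{k+1}|\ge64|\nu_k|$, and let $\beta_1,\dots,\beta_m$ be any reals. We claim that
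$$\mathbb P\big(\langle\nu_kX+\beta_k\rangle\le\tfrac1{64}\text{ for at least } m/2\text{ indices }k\big)\le2^{-m}. \tag{2}$$
The $k$th condition defines intervals of length $1/(32|\nu_k|)$ with centers $1/|\nu_k|$ apart. An interval $I$ with $|I|\ge2/|\nu_k|$ meets at most $|I||\nu_k|+2\le2|I||\nu_k|$ of them, and their total length is at most $|I|/16$. Each of them has length at least $2/|\nu_{k'}|$ for all $k'>k$. By induction, the conditions indexed by a fixed set $J$ all hold with probability at most $16^{-|J|}$. A union bound over $J$ gives (2).

Now draw $\alpha$ uniformly. Fix $v,v'$ and offsets that satisfy (i), or that satisfy (ii) with $2^{-m-1}$ in place of $2^{-m}$. Write $\Delta_{p,k}=c_{p,k}(v)-c_{p,k+d_p}(v')$, which is affine in $(\alpha_{p,0},\dots,\alpha_{p,3})$.

If $d_p\ne0$, the coefficient of $\alpha_{p,0}$ in $\Delta_{p,k}$ has absolute value $H_i=N_{i+|d_p|}-N_i$, where $i=\min\{k,k+d_p\}\ge1$. The increments of $N$ increase, so $H$ is nondecreasing and $H_i\ge64$. Since $H$ satisfies the same recurrence as $N$, we get $H_{i+1}\ge64H_i$.

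In case (ii), some coordinate of $v-v'$ has absolute value $\delta\ge2^{-m-1}$. That coordinate is an argument of $\lambda_p$ for at least half of the indices $p$. For those $p$, the corresponding entry of $\alpha$ has a coefficient of absolute value $N_k\delta\ge2$ in $\Delta_{p,k}$. This also grows by a factor of at least 64 with each $k$.

In either case, (2) applies to at least 256 indices $p$, after conditioning on the other three entries of $\alpha$ for that $p$. Different $p$ use independent entries. So, except with probability at most $2^{-256m}$, some $p$ has $\langle\Delta_{p,k}\rangle>1/64$ for more than $m/2$ values of $k$.

Let $v,v'$ range over the grid of mesh $65^{-4m}$ in $[0,1]^5$. It has at most $2^{25m}$ points per coordinate, hence at most $2^{250m}$ pairs. Including the choice of offsets, the total failure probability is at most $(2m+1)^{512}2^{-6m}$. This is summable, so almost surely there is no failure for large $m$.

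Finally, round arbitrary $v,v'$ to the grid. For $m\ge2$, this changes $\|v-v'\|_\infty$ by at most $2^{-m-1}$. It changes each $c_{p,k}$ with $k\le3m$ by at most $5\cdot65^{3m}\cdot65^{-4m}\le1/256$. Thus more than $m/2$ terms of the sum are at least $1/128$. ∎

From now on we fix such an $\alpha$ and let $\gamma=2^{-25}$. For two orbits, define
$$\rho_T(\theta,\theta')=\sum_{t<T}\big(|w_t-w'_t|+\langle a_t-a'_t\rangle\big)\ \le\ \sum_{t<T}\|\theta_t-\theta'_t\|_1 .$$

**Proposition 1.** *For every regular $\theta$ there is a $T_0$ such that the following holds for all $T\ge T_0$ and all $\theta'\in\Theta$. If $\rho_T(\theta,\theta')<\gamma T$, then $\theta'$ is regular, it has the same clock as $\theta$, and $\|v(\theta')-v(\theta)\|_\infty\le e^{-2\gamma T}$.*

*Proof:* Take the last cycle of $\theta$ contained in $[0,T)$, with start $\tau$ and sweep length $\ell$. By Lemma 1(b), $\tau-3P\ell$ is the same for all cycles of $\theta$, and $T<\tau+9P\ell$. Let
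$$m=\lfloor\ell/12\rfloor,\qquad W=[\tau-2m,\ \tau+3P\ell).$$
For large $T$, depending only on $\theta$, we have $m\ge m_0$, $\tau-2m\ge2P\ell$, and
$$m\ge\frac{\ell}{13}\ge\frac{T}{169P}\ge256\gamma T .$$
By Lemma 1(b), every sweep of a regular orbit that meets $W$ is longer than $\ell/3\ge4m$.

Suppose that $\rho_T(\theta,\theta')<\gamma T$, so that $\rho_T(\theta,\theta')<m/256$. Then any $m$ consecutive periods in $W$ include one with $|w_t-w'_t|<1/2$.

*Step 1: the mode changes are close.* Say that an orbit jumps at $t$ if $w_t\ne w_{t-1}$. Suppose one of the two orbits jumps at $t$, where $[t-m,t+m)\subset W$. Its first coordinate is constant on each half of this interval, with values at least 1 apart. A single number cannot be at distance less than $1/2$ from both values. So the other orbit has a jump at distance less than $m$ from $t$.

In particular $\theta'$ jumps, so it is regular. Each jump $\tau+j\ell$ of $\theta$, for $0\le j<3P$, has a partner jump of $\theta'$ at distance less than $m$. The partner is unique because the sweeps are longer than $4m$. Conversely, a jump of $\theta'$ between the first and last partners is at distance less than $m$ from a jump of $\theta$, which must be one of the $\tau+j\ell$. Hence the partners are consecutive jumps of $\theta'$.

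*Step 2: the cycles are aligned.* Let $\tau'$ be the partner of $\tau$. Both $w$ and $w'$ are constant on the $m$ periods before $\min\{\tau,\tau'\}$, and on the $m$ periods starting at $\max\{\tau,\tau'\}$. On each of these blocks they differ by less than $1/2$. Since $w$ falls by $3P-1$ at $\tau$, the jump of $w'$ is also downward.

So $\tau'$ starts a cycle of $\theta'$, say with sweep length $\ell'$, and the partners are the periods $\tau'+j\ell'$. The offsets
$$d_p=(\tau+3p\ell)-(\tau'+3p\ell')$$
satisfy $|d_p|<m$. They are affine in $p$, so either at most one is zero or all are.

*Step 3: the keys are close.* For $m<k\le2m$ and $t=\tau+3p\ell+k$, Lemma 1(c) gives
$$a_t-a'_t\equiv c_{p,k}(v(\theta))-c_{p,k+d_p}(v(\theta'))\pmod 1 .$$
Since $\rho_T<m/256$, Lemma 2 implies that all $d_p$ vanish and that $\|v(\theta)-v(\theta')\|_\infty<2^{-m}\le e^{-2\gamma T}$. In particular $\tau'=\tau$ and $\ell'=\ell$, so the clocks agree in period $\tau$. By Lemma 1(a), they agree in period 0. ∎

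**Remark 1.** Step 1 also shows that $\sum_{t<T}|w_t-w'_t|\ge\gamma T$ for all large $T$ whenever $\theta$ is regular and $(w'_t)$ is any eventually constant sequence.

Regular states with the same clock start their first cycles in the same period $\tau$. The clock and key determine the state in period $\tau-1$, and $G$ is injective on regular states. So a regular state is determined by its clock and key, and Proposition 1 gives the following.

**Corollary 1.** *If $\theta\neq\theta'$ and at least one of them is regular, then $\rho_T(\theta,\theta')\ge\gamma T$ for all large $T$.*

### 3.2. Maximum Likelihood Estimation

In the rest of this section and in Section 4, our examples assume $0<\sigma\le\gamma/20$. Multiplying $\theta,u,\pi$ by a constant produces examples for any given $\sigma$. We have not tried to optimize the constants.

In a tracking model of dimension $d\le8$, the triangle inequality gives
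$$\sigma\Lambda_T(\theta')=\sum_{t<T}\big(\|\xi_t\|_1-\|\xi_t+\theta_t-\theta'_t\|_1\big)\le2\sum_{t<T}\|\xi_t\|_1-\sum_{t<T}\|\theta_t-\theta'_t\|_1 .$$
Since $\mathbb E\|\xi_t\|_1=d\sigma$, the first term on the right is eventually at most $17\sigma T$. So almost surely, for all large $T$ and simultaneously for all $\theta'$,
$$\sum_{t<T}\|\theta_t-\theta'_t\|_1\ge\gamma T\quad\Longrightarrow\quad\Lambda_T(\theta')\le-T. \tag{3}$$

**Theorem 1.** *In the tracking model of $G$ with $\sigma\le\gamma/20$, the following hold under every policy.*

*(a) Sufficient excitation holds at every $\theta\in\Theta$.*

*(b) For almost every $\theta\in\Theta$, almost surely for all large $T$,*
$$\sup\big\{\Lambda_T(\theta'):\ \|\theta'-\theta\|_\infty>e^{-\gamma T}\big\}\le-T .$$

*Proof:* (a) Corollary 1 and (3) handle every alternative, except when $\theta$ and $\theta'$ are both nonregular. In that case both are fixed points. With $\Delta=\theta-\theta'$, the strong law gives
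$$\sigma\Lambda_T(\theta')/T\to\mathbb E\big(\|\xi_0\|_1-\|\xi_0+\Delta\|_1\big),$$
which is negative for $\Delta\ne0$. The averages are 1-Lipschitz in $\Delta$, so almost sure convergence at all rational $\Delta$ gives convergence at all $\Delta$ simultaneously.

(b) The regular states with a given clock form a product of intervals, and there are countably many clocks. On each such set, $\theta\mapsto v(\theta)$ is injective and has finitely many affine pieces, each with an invertible linear part. Almost every $\theta$ is interior to one of these pieces.

For such a $\theta$, a small ball around $\theta$ is mapped affinely onto a neighborhood of $v(\theta)$. By injectivity, any $\theta'$ with the same clock and with its key in this neighborhood lies in the ball. It therefore satisfies $\|\theta'-\theta\|_\infty\le K_\theta\|v(\theta')-v(\theta)\|_\infty$ for a constant $K_\theta$. By Proposition 1, for large $T$,
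$$\rho_T(\theta,\theta')<\gamma T\quad\Longrightarrow\quad\|\theta'-\theta\|_\infty\le K_\theta e^{-2\gamma T}\le e^{-\gamma T}.$$
Now apply (3). ∎

By part (b), any estimate whose log-likelihood is within a constant of the supremum eventually has error at most $e^{-\gamma T}$, for almost every $\theta$. This includes the maximum a posteriori estimate whenever it exists. A measurable estimate of this kind always exists, since it suffices to search a countable set of initial conditions whose first $T$ states are dense among all such trajectories.

## 4. Limits on Optimizing Incentives

### 4.1. A Lower Bound for Every Policy

Fast estimation requires a steady supply of new information. That information can only come from measurements that the coordinator failed to predict. The next result makes this precise for any tracking model and any $\sigma>0$.

**Proposition 2.** *Consider a tracking model and a Borel family of initial conditions $\theta(v)$, indexed by a bounded Borel set $V\subset\mathbb R^k$. Let $\beta>0$. Suppose there are estimators $\hat v_T(o_0,\dots,o_{T-1})$ such that, for almost every $v$, almost surely $\|\hat v_T-v\|_\infty\le e^{-\beta T}$ for all large $T$. Then every policy satisfies, for almost every $v$,*
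$$\liminf_{T\to\infty}R_T/T\ge k\beta\sigma\quad\text{almost surely.}$$

*Proof:* Let $\mathbb P_v$ be the law of the data and the policy's randomization under $\theta(v)$. Let $\mathbb Q$ be the corresponding law when the policy is instead fed $o_t=\pi_t+\xi_t$. This law does not depend on $v$. On the first $T$ periods, (1) gives
$$\frac{d\mathbb P_v}{d\mathbb Q}=\exp\Big(\frac1\sigma\sum_{t<T}\big(\|o_t-\pi_t\|_1-\|o_t-\theta_t\|_1\big)\Big)\le e^{R_T/\sigma}.$$
Fix $c<k\beta\sigma$. Let $E_T(v)$ be the event that $R_T\le cT$ and $\|\hat v_T-v\|_\infty\le e^{-\beta T}$. By Fubini's theorem,
$$\int_V\mathbb P_v(E_T(v))\,dv\le e^{cT/\sigma}\int_V\mathbb Q\big(\|\hat v_T-v\|_\infty\le e^{-\beta T}\big)\,dv\le e^{cT/\sigma}\big(2e^{-\beta T}\big)^k .$$
The right side is summable. So for almost every $v$, almost surely only finitely many $E_T(v)$ occur. The estimator is eventually accurate, hence $R_T>cT$ eventually. Let $c$ increase to $k\beta\sigma$ along a sequence. ∎

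Since $R_T/T$ is bounded, this result also bounds the exponent $\beta$ that any estimator can attain on a set of positive measure. The rate in Theorem 1(b) is thus optimal up to the constant in the exponent.

**Theorem 2.** *In the tracking model of $G$ with $\sigma\le\gamma/20$, every policy satisfies, for almost every initial condition,*
$$\liminf_{T\to\infty}R_T/T\ge5\gamma\sigma\quad\text{almost surely.}$$

*Proof:* Apply Proposition 2 with $V=\Theta$, $\beta=\gamma$, and the estimate described after Theorem 1. ∎

The exceptional null set must depend on the policy, because a policy can always guess one initial condition correctly.

### 4.2. Continuous Dynamics

The jumps of $G$ can be removed if excitation is required only at the true initial condition, as it is by Mintz et al. We interpolate across the jumps and add a coordinate that exposes any orbit that enters an interpolated region.

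**Theorem 3.** *Let $\sigma\le\gamma/20$ and $V=[0,\frac12]\times[\frac34,1]^2\times[0,\frac12]^2$. There are a continuous piecewise affine map of a box in $\mathbb R^8$ and initial conditions $\theta(v)$, $v\in V$, such that the tracking model has the following properties.*

*(a) Under every policy, sufficient excitation holds at every $\theta(v)$, against all alternatives in the box.*

*(b) Every policy satisfies, for almost every $v$, $\liminf_T R_T/T\ge5\gamma\sigma$ almost surely.*

*Proof:* Let $\iota$ map $\mathbb R/\mathbb Z$ onto the boundary of the unit square at constant speed. Then $\|\iota(a)-\iota(a')\|_1\ge\langle a-a'\rangle$. Represent $(w,r,s,a,b)$ by the point $(w,r,s,\iota(a),\iota(b))$ of $B=[0,3P]\times[0,1]^6$.

Let $S\subset B$ consist of the points of this form with $w\in[q,q+\frac12]$ for some mode $q=3p+j$, and with either

- $r\le\frac12$, or
- $r\ge\frac34$ and, if $j\ne0$, also $b\in[0,\frac12]$.

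The set $S$ is a finite union of polytopes. The different modes, and the moves and switches, occupy disjoint closed subsets of it. The formulas of Section 2.2, now used also when $r=0$ or $s=0$, therefore define a continuous piecewise affine map $S\to B$. Here the restriction on $b$ makes each $\lambda_p$ continuous where it is used.

Triangulate $B$ so that $S$ is a subcomplex on whose simplices this map is affine (Rourke and Sanderson 1972, Chapter 2). Send the vertices outside $S$ to any point of $B$ and extend affinely. This gives a continuous piecewise affine extension $\bar G:B\to B$. Our map on $B\times[0,1]$ is
$$(y,\eta)\mapsto\big(\bar G(y),\ \min\{1,\ 2\eta+\operatorname{dist}_\infty(y,S)\}\big),$$
which is also continuous and piecewise affine.

For $v=(\zeta,\mu_0,\mu_1,b_0,b_1)\in V$, let
$$\theta(v)=(3P-1+\zeta,\ \mu_0,\ \mu_1,\ \iota(b_1),\ \iota(b_0),\ 0).$$
This represents a regular state with clock $(3P-1,0,0)$ and key $v$. Along its orbit under $G$, the mantissas stay in $[\frac34,1]$. By the proof of Lemma 1(c), $b\in\{b_0,b_1\}$ at every switch with $j\ne0$. So the orbit stays in $S$, and $\eta_t=0$ for all $t$.

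(a) Consider any other initial condition $(y',\eta')$. There are three cases.

1. If $\eta'_t>0$ for some $t$, then $\eta'_t=1$ eventually.
2. If $\eta'_t=0$ for all $t$, the orbit stays in $S$ and follows the formulas of Section 2.2. If also $r',s'>0$, it represents a different regular orbit of $G$, and Corollary 1 applies.
3. If $\eta'_t=0$ for all $t$ and $r's'=0$, then $r'_t=0$ after at most one switch. So $w'_t$ is eventually constant, and Remark 1 applies.

In every case, the cumulative distance from the orbit of $\theta(v)$ is at least $\gamma T$ for all large $T$. Now (3) gives sufficient excitation.

(b) Let $\hat v_T\in V$ maximize the log-likelihood over the family to within 1. By (3) and Proposition 1, almost surely $\|\hat v_T-v\|_\infty\le e^{-\gamma T}$ for all large $T$. Apply Proposition 2. ∎

**Corollary 2.** *Theorems 1 and 2 of Mintz et al. (2017) are false under their stated assumptions. They remain false if the dynamics are required to be continuous and their algorithms are replaced by any other policy.*

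*Proof:* In a tracking model, their Theorem 1 asserts that $\|\pi_t-\theta_t\|\to0$ in probability. By boundedness, this would give $\mathbb ER_T/T\to0$. By Fatou's lemma, that contradicts our Theorems 2 and 3. Their Theorem 2, on multiple agents, contains the case of one agent with no binding budget. ∎

## 5. A Condition That Gives Sublinear Regret

The agent of Theorem 2 has excitation everywhere but is discontinuous. The agent of Theorem 3 is continuous, but we established excitation only on a family of initial conditions. We now show that for passive agents the two properties together give sublinear regret.

Given a prior on $z_0$, the *posterior mean policy* computes $\hat z_t=\mathbb E[z_t\mid o_0,\dots,o_{t-1}]$ and measurably selects a plan that minimizes $L(\hat z_t,\cdot)$. Thus it estimates the current state directly. Write $y_t=Y(z_t)$ and $\operatorname{mmse}(y\mid O)=\mathbb E\|y-\mathbb E[y\mid O]\|_2^2$. In this section $\sigma>0$ is arbitrary.

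**Lemma 3.** *For a passive agent with bounded $Y$, there is a constant $K$ such that, for every prior and every $T$,*
$$\sum_{t<T}\operatorname{mmse}(y_t\mid o_0,\dots,o_{t-1})\le K\sum_{t<T}\operatorname{mmse}(y_t\mid o_{t+1},\dots,o_{T-1}).$$

*Proof:* Let $y$ be a random element of $Y(\mathcal Z)$, and write $\operatorname{Var}y=\mathbb E\|y-\mathbb Ey\|_2^2$. Let $P_y$ be the law of $y+\xi$ given $y$, and let $\bar P$ be its average. A Laplace shift by $\delta$ has relative entropy $|\delta|/\sigma+e^{-|\delta|/\sigma}-1\le\delta^2/(2\sigma^2)$. So the mutual information satisfies
$$I(y;y+\xi)\le\mathbb E\,\mathrm{KL}(P_y\,\|\,P_{\mathbb Ey})\le\operatorname{Var}y/(2\sigma^2).$$
Let $y'$ be an independent copy of $y$. Pinsker's inequality and the triangle inequality give
$$I(y;y+\xi)\ge2\,\mathbb E\,\mathrm{TV}(P_y,\bar P)^2\ge\tfrac12\,\mathbb E\,\mathrm{TV}(P_y,P_{y'})^2\ge c\operatorname{Var}y .$$
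The last step uses $\mathrm{TV}(P_y,P_{y'})\ge1-e^{-\|y-y'\|_\infty/(2\sigma)}$ and boundedness. The constant $c>0$ does not depend on the law of $y$.

Now expand $I(z_0;o_0,\dots,o_{T-1})$ by the chain rule in both orders:
$$\sum_{t<T}I(y_t;o_t\mid o_0,\dots,o_{t-1})=\sum_{t<T}I(y_t;o_t\mid o_{t+1},\dots,o_{T-1}).$$
Apply the lower bound to the conditional laws on the left, and the upper bound to those on the right. ∎

**Theorem 4.** *Consider a passive agent with Laplace noise, compact convex $\mathcal Z$, compact $\Pi$, and continuous $F$, $Y$ and $L$. If sufficient excitation holds at every $z\in\mathcal Z$, then the posterior mean policy satisfies $\mathbb ER_T=o(T)$. The expectation includes the prior, and the convergence is uniform over priors.*

*Proof:* By uniform continuity of $L$, for each $\varepsilon>0$ the regret in period $t$ is at most $\varepsilon+K_\varepsilon\|z_t-\hat z_t\|_2^2$ for a constant $K_\varepsilon$. So it suffices to rule out an $\varepsilon>0$, horizons $T_j\to\infty$, and priors depending on $j$, with
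$$\frac1{T_j}\sum_{t<T_j}\mathbb E\|z_t-\hat z_t\|_2^2\ge\varepsilon. \tag{4}$$
Let $\nu_j$ be the average of the laws of $z_0,\dots,z_{T_j-1}$. Along a subsequence, $\nu_j$ converges weakly to some $\nu$, which is $F$-invariant because $F$ is continuous. Take a stationary process $(z_t)_{t\in\mathbb Z}$ with marginal $\nu$ and $z_{t+1}=F(z_t)$. Add independent noise to obtain $(o_t)_{t\in\mathbb Z}$. In Steps 1 and 2, all statements concern this process and hold up to null sets.

*Step 1: the future data determine $z_0$.* Let $\mathcal M$ be the set of pairs $(z,(o_t)_{t\ge1})$ such that
$$\sum_{t=1}^T\big(\|o_t-Y(F^tz)\|_1-\|o_t-Y(F^tz')\|_1\big)\to-\infty\quad\text{for all }z'\ne z .$$
Its complement is a projection of a Borel set, so $\mathcal M$ is universally measurable. Omitting period 0 does not affect divergence. Hence excitation at every $z$ implies that $\mathcal M$ has probability one, and so does a Borel subset of it.

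The sum is antisymmetric in $z,z'$, so each data sequence is paired with at most one $z$. An injective Borel map between standard Borel spaces has a Borel image and inverse (Kechris 1995, Section 15). Applying this to the projection onto the data shows that $z_0$ is a measurable function of $(o_t)_{t\ge1}$.

*Step 2: the past data determine $z_0$.* By Step 1 and martingale convergence, $\operatorname{mmse}(y_0\mid o_1,\dots,o_k)\to0$. By stationarity, the right side in Lemma 3 is therefore $o(T)$. Let $\mathcal F$ be the $\sigma$-field generated by $(o_t)_{t<0}$. Every term on the left side is at least $\operatorname{mmse}(y_0\mid\mathcal F)$, so this quantity is zero. Thus each $y_t$ is a function of $(o_i)_{i<t}$.

Suppose that $y_0,\dots,y_{t-1}$ are $\mathcal F$-measurable. Then $y_t$ is determined by $\mathcal F$ and $\xi_0,\dots,\xi_{t-1}$. These noise terms are independent of the pair $(\mathcal F,y_t)$, so $y_t$ is $\mathcal F$-measurable too. By induction, this holds for all $t\ge0$. The map $z\mapsto(Y(F^tz))_{t\ge0}$ is continuous, and excitation makes it injective. Its inverse is continuous by compactness, so $z_0$ is $\mathcal F$-measurable.

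*Step 3: a finite window suffices.* By Step 2, stationarity and martingale convergence, there are $k$ and a bounded Borel function $\psi$ such that
$$\phi(z)=\mathbb E\big[\|F^kz-\psi(o_0,\dots,o_{k-1})\|_2^2\ \big|\ z_0=z\big]$$
satisfies $\int\phi\,d\nu<\varepsilon$. The function $\phi$ is continuous, because $F^k$ is continuous and the law of $k$ measurements is continuous in $z$ in total variation.

Under any prior, the posterior mean is at least as accurate as $\psi$ applied to the latest $k$ measurements. So the left side of (4) is at most $\int\phi\,d\nu_j+O(k/T_j)$. This tends to $\int\phi\,d\nu<\varepsilon$, a contradiction. ∎

Lemma 3 also gives a rate without continuity, provided that the estimation error is controlled uniformly over initial conditions.

**Proposition 3.** *In any tracking model, let*
$$\varepsilon_k=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat\theta(o_0,\dots,o_k)-\theta\|_2^2 .$$
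*There is a constant $K'$, depending only on $\Theta$ and $\sigma$, such that for every prior the posterior mean policy satisfies $\mathbb ER_T\le K'\big(T\sum_{k<T}\varepsilon_k\big)^{1/2}$.*

*Proof:* Apply an estimator of the initial condition to $(o_t,\dots,o_{t+k})$, with $o_t$ replaced by a fixed point of $\Theta$ plus fresh noise. The replacement multiplies the density of the data by at most $e^{\delta/\sigma}$, where $\delta$ is the diameter of $\Theta$ in $\|\cdot\|_1$. Hence $\operatorname{mmse}(\theta_t\mid o_{t+1},\dots,o_{t+k})\le e^{\delta/\sigma}\varepsilon_k$. The result follows from Lemma 3, (1) and the Cauchy–Schwarz inequality. ∎

In a tracking model, then, uniformly consistent estimation at any rate gives sublinear Bayesian regret. Exponentially fast estimation at almost every initial condition does not. In particular, no tracking model satisfying the conclusion of Theorem 2 admits a uniformly consistent estimator.

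## 6. Conclusion

Within the piecewise affine model of myopic agents, the initial condition can be learned at the fastest possible order while every policy has regret of the worst possible order. For passive agents, continuity and excitation at every initial condition restore optimality in the sense of average Bayesian regret, and neither condition can be dropped.

Our examples are designed to test the assumptions. They do not bear on the numerical performance that Mintz et al. report for weight loss programs. Our positive results do not cover agents whose states respond to incentives. It also remains open whether continuous piecewise affine dynamics can give a passive agent both excitation and unavoidable linear regret, under a continuous loss, on a set of positive volume.

## References

Bennett CH (1973) Logical reversibility of computation. *IBM J. Res. Develop.* 17.

Blanchard F, Host B, Ruette S (2002) Asymptotic pairs in positive-entropy systems. *Ergodic Theory Dynam. Systems* 22.

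Chen B, Wornell GW (1998) Analog error-correcting codes based on chaotic dynamical systems. *IEEE Trans. Commun.* 46.

Como G, Fagnani F, Zampieri S (2010) Anytime reliable transmission of real-valued information through digital noisy channels. *SIAM J. Control Optim.* 48.

Duncan TE (1970) On the calculation of mutual information. *SIAM J. Appl. Math.* 19.

Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Hen I, Merhav N (2004) On the threshold effect in the estimation of chaotic sequences. *IEEE Trans. Inform. Theory* 50.

Kechris AS (1995) *Classical Descriptive Set Theory*. Springer.

Koiran P, Cosnard M, Garzon M (1994) Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132.

Lalley SP (1999) Beneath the noise, chaos. *Ann. Statist.* 27.

Lalley SP, Nobel AB (2006) Denoising deterministic time series. *Dyn. Partial Differ. Equ.* 3.

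Li J, Xie K (2013) Analog turbo codes: Turning chaos to reliability. arXiv:1306.0587.

Li Q, Mintz Y, Gavin KL, Voils CI (2023) An adaptive optimization approach to personalized financial incentives in mobile behavioral weight loss interventions. arXiv:2307.00444.

Mintz Y, Aswani A, Kaminsky P, Flowers E, Fukuoka Y (2017) Behavioral analytics for myopic agents. arXiv:1702.05496.

Moore C (1990) Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64.

Paulin D, Jasra A, Crisan D, Beskos A (2016) On concentration properties of partially observed chaotic systems. arXiv:1608.08348.

Reddy AS, Apte A (2019) Stability of non-linear filter for deterministic dynamics. arXiv:1910.14348.

Rissanen J (1984) Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30.

Rourke CP, Sanderson BJ (1972) *Introduction to Piecewise-Linear Topology*. Springer.

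Sahai A (2001) *Anytime Information Theory*. PhD thesis, MIT.

Schalkwijk JPM, Kailath T (1966) A coding scheme for additive noise channels with feedback, Part I. *IEEE Trans. Inform. Theory* 12.
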